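# Density Estimation Through Convex Combinations of Arbitrary Densities; Matching Approximation and Estimation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeevi and Meir bounded the Hellinger risk of an $n$-component maximum likelihood mixture, fitted to $N$ observations, by an approximation term of order $1/n$ and an estimation term of order $n/N$. We determine how good such a trade-off can be, for every family of basis densities and at every mixture $f$. Let $r_N(f)$ be the minimum over $n$ of $n/N$ plus the best squared Hellinger error of an $n$-component approximation to $f$. We prove that, up to absolute constants and an additive $1/N$, $r_N(f)$ is the minimax risk on the ball of squared radius $r_N(f)$ about $f$. Nothing is assumed about the basis. Consequently, if $R_N$ is the minimax risk over all mixtures, then $O(1+NR_N)$ components always suffice for risk $O(R_N+1/N)$. Under a bracketing condition, penalized maximum likelihood attains the local benchmark at every target within one logarithmic factor, which cannot be removed in general. No lower bound on the densities is needed.

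## 1 Introduction

A mixture estimator errs for two reasons: it has only $n$ components, and it sees only $N$ observations. Zeevi and Meir [1] bounded the two errors together. For location-scale mixtures bounded below on a compact subset of $\mathbb R^d$, and for large $N$, their main theorem reads

$$\mathrm E\,d_H^2(f,\hat f_{n,N})\le \varepsilon+O(C_{\mathcal F,\Phi}/n)+O(m^*/N).\tag{1}$$

Here $m^*$ is an effective number of parameters, which they argue is of order $nd$. Balancing the last two terms gives the rate $N^{-1/2}$, whatever the basis.

Li and Barron [2] gave a finite-sample bound of order $1/n+nd\log N/N$, and Rakhlin, Panchenko and Mukherjee [3] one of order $1/n+N^{-1/2}$. Both assume bounded density ratios. Faster rates follow from entropy conditions (van de Geer [4]) or, for least squares, from Fourier decay of the kernel (Nguyen et al. [5]). Compton et al. [6] found the optimal worst-case rate for a given finite number of arbitrary densities. For Gaussian location mixtures, sharp results are known for approximation (Ma, Wu and Yang [7]) and for estimation (Chen and Wu [8], Wang and Li [9]). Where optimality is known, it concerns a particular kind of kernel or the least favourable basis in a class.

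Our purpose is to replace (1) by bounds that are optimal for each basis separately. It is classical that good approximation implies good estimation; this is the content of the index of resolvability of Barron and Cover [10]. Our main result is a converse. If the mixtures near $f$ can be estimated well, by any method, then $f$ is close to a mixture with few components. The converse holds at each $f$ and loses only absolute constants. It shows that the approximation error is absorbed by the unavoidable estimation error once $n$ exceeds a constant multiple of $1+NR_N$.

The closest general results we know use Hilbert or Banach space geometry. Siegel and Xu [11] and Li and Siegel [12] bound greedy approximation by signed combinations in terms of the entropy of the convex hull. Entropy in turn determines minimax rates under the conditions of Yang and Barron [13]. For Gaussian regression over a polytope, Zhang [14] relates the minimax risk to Kolmogorov widths within a logarithmic factor. These are worst-case statements over the hull. Moreover, entropy does not determine the minimax risk for general mixtures (Remark 4.4), so a different argument is needed.

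Section 2 sets up the problem and Section 3 develops the tools. The main results are stated in Section 4. Section 5 comments on the estimation procedure and Section 6 on the scope of the results. The longer proofs, the technical assumptions and the standard inequalities we use are in the appendices.

## 2 Definitions, Notation and Statement of the Problem

Let $\Phi$ be any nonempty family of probability densities on a $\sigma$-finite measure space $(X,\nu)$. We call them basis densities. Let $\mathcal G_n$ be the set of convex combinations of at most $n$ of them, and put $\mathcal G=\bigcup_n\mathcal G_n$. We use

$$d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad D(f\|g)=\int f\log(f/g).$$

The Hellinger closure $\bar{\mathcal G}$ of $\mathcal G$ contains the information closure considered in [1].

For a target density $f$, define

$$a_n(f)=\inf_{g\in\mathcal G_n}d_H^2(f,g),\qquad \varepsilon(f)=\inf_n a_n(f),\qquad r_N(f)=\min_{n\ge1}\Big\{a_n(f)+\frac nN\Big\}.$$

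Thus $r_N(f)$ is the ideal form of the trade-off (1). By the triangle inequality, $\sqrt{r_N}$ is 1-Lipschitz with respect to $d_H$.

The minimax risk of a set $\mathcal S$ of densities is

$$R_N(\mathcal S)=\inf_{\hat f}\sup_{g\in\mathcal S}\mathrm E_g\,d_H^2(g,\hat f),$$

where $\hat f$ ranges over all estimators based on $N$ independent observations. We write

$$R_N=R_N(\bar{\mathcal G}),\qquad n_N=1+NR_N,\qquad \mathcal B(f,\rho)=\{g\in\mathcal G:d_H^2(f,g)\le\rho\}.$$

For the likelihood results, let $Q_N$ be the number of $L_1$ brackets of width $1/N$ needed to cover $\Phi$ (Assumption B.2), and set

$$\Lambda=\log(17NQ_N).$$

For a Hölder continuous location-scale family on a compact domain, with a compact parameter set, $\Lambda=O(d\log N)$.

Let $\ell(g)=\sum_{i=1}^N\log g(x_i)$. We study two estimators, each required to attain its maximum only to within 1.

- The maximum likelihood estimator $\hat f_{n,N}$ maximizes $\ell$ over $\mathcal G_n$.
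- The penalized estimator $(\tilde n,\tilde f_N)$ maximizes $\ell(g)-3n\Lambda$ over $n\ge1$ and $g\in\mathcal G_n$.

The problem is to compare their risks, and $r_N(f)$ itself, with the best risk that any estimator can achieve. Constants $c,C$ are absolute unless a dependence is indicated.

## 3 Preliminaries

The first lemma takes the place of Maurey's lemma in [1]. It sparsifies while preserving linear constraints exactly. Statements of this kind are known in discrepancy theory and kernel quadrature [15, 16]; we include a short proof.

**Lemma 3.1.** *Let $p\in[0,1]^M$ and $m=\sum p_i$. Let $\alpha_1,\dots,\alpha_M$ be vectors of norm at most $\sigma>0$ in a Hilbert space, and let $B$ be a matrix with $k$ rows. There is $x\in[0,1]^M$, with at most $m+2(k+1)$ nonzero coordinates, such that*

$$Bx=Bp,\qquad\sum x_i=m,\qquad\Big\|\sum(x_i-p_i)\alpha_i\Big\|^2\le2\sigma^2m.$$

**Proof:** Over the points of the cube satisfying the linear constraints, minimize

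$$F(x)=\Big\|\sum(x_i-p_i)\alpha_i\Big\|^2+2\sigma^2\sum x_i(1-x_i).$$

The minimum is at most $F(p)\le2\sigma^2m$. Suppose a minimizer has $q$ coordinates in $(0,1)$. The directions $w$ supported on them and preserving the constraints form a space of dimension at least $q-k-1$. On this space, minimality gives $\|\sum w_i\alpha_i\|^2\ge2\sigma^2|w|^2$. The Gram matrix of these $q$ vectors has trace at most $q\sigma^2$, so $2(q-k-1)\le q$. Finally, at most $m$ coordinates equal 1. $\square$

For the next three statements, fix a finite mixture $f=\sum_{i=1}^M\mu_i\phi_i$ with all $\mu_i>0$. We work on $\{f>0\}$, write $\|\cdot\|_f$ for the norm of $L_2(f\,d\nu)$, and put $(v,u)=\int vu\,d\nu$. Each $\phi_i/f$ is bounded.

We give each component its own weight $t_i$. Informally, this is the largest weight at which $1/\lambda$ observations cannot detect it among a random selection of the others. The self-consistent definition is inspired by Lewis weights [17] and ridge leverage scores [18].

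**Lemma 3.2.** *For each $\lambda\in(0,1]$ there are numbers $t_i\in[\mu_i,1]$ with the following properties. Put $v_i=t_i\phi_i$, $p_i=\mu_i/t_i$, $m(\lambda)=\sum p_i$, and*

$$\Psi(u)=\sum_jp_j(v_j,u)^2,\qquad \mathcal E_i(u)=\lambda\int u^2(f+v_i)+\Psi(u).$$

*(a) $(v_i,u)^2\le\mathcal E_i(u)$ for all $u\in L_2(f\,d\nu)$.*

*(b) If $t_i<1$, there is $u_i$ with $(v_i,u_i)=1$ and $\mathcal E_i(u_i)\le2$.*

*(c) $m(\lambda)$ is nonincreasing in $\lambda$, and $1\le m(\lambda)\le M$.*

**Proof:** For $t\in[0,1]^M$, let $T_i(t)$ be the largest $s\in[0,1]$ such that

$$s^2(\phi_i,u)^2\le\lambda\int u^2(f+s\phi_i)+\sum_j\mu_jt_j(\phi_j,u)^2\quad\text{for all }u.\tag2$$

The admissible $s$ form a closed set containing 0. The map $T$ is nondecreasing in $t$ and in $\lambda$. By the Knaster–Tarski theorem, the coordinatewise supremum of $\{t:t\le T(t)\}$ is a fixed point, and we take it as $t$. It is nondecreasing in $\lambda$, and it dominates $\mu$ because $\mu\le T(\mu)$. This proves (c), while (2) at $s=t_i$ is (a).

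If $t_i<1$, then (2) fails at $s=\min(1,\sqrt2\,t_i)$ for some $u$. For this $u$ we have $2(v_i,u)^2>\mathcal E_i(u)$, and rescaling gives (b). $\square$

Note that $f=\sum p_iv_i$ and $\sum_{i:t_i=1}p_i\le1$. We write $m=m(\lambda)$. Property (a) will yield an approximation with $O(m)$ components, and property (b) an estimation problem of dimension proportional to $m$.

**Lemma 3.3.** *There are functions $\alpha_i$ with $\|\alpha_i\|_f^2\le\lambda/4$, and a matrix $B$ with at most $2m+1$ rows, with the following property. If $x\in[0,\infty)^M$, $Bx=Bp$ and $\sum x_i=m$, then $g_x=\sum x_iv_i$ belongs to $\mathcal G$ and*

$$d_H(f,g_x)\le4\Big\|\sum(x_i-p_i)\alpha_i\Big\|_f+2\sqrt{m\lambda}.\tag3$$

**Proof:** Diagonalize the finite-rank form $\Psi$ on $L_2(f\,d\nu)$. Let $e_1,\dots,e_k$ be the orthogonal eigenfunctions with eigenvalue above $3\lambda$, scaled so that $\Psi(e_l)=1$. Then $\lambda\|e_l\|_f^2\le1/3$.

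We first show that $k\le2m$. Put $K_i=\sum_l(v_i,e_l)^2$, so that $\sum p_iK_i=k$. The function $u=\sum_l(v_i,e_l)e_l$ satisfies

$$(v_i,u)=\Psi(u)=K_i,\qquad\lambda\|u\|_f^2\le K_i/3,\qquad u^2\le K_i\sum_le_l^2.$$

Lemma 3.2(a) therefore gives $K_i\le\frac43+\lambda\int v_i\sum_le_l^2$. Summing with weights $p_i$ yields $k\le\frac43m+\frac13k$, as required.

On the orthogonal complement $U$ of the $e_l$ we have $\Psi(u)\le3\lambda\|u\|_f^2$, and hence $(v_i,u)^2\le\lambda\int u^2(4f+v_i)$. The weight $4f+v_i$ defines an equivalent norm. By the Riesz theorem there is $\alpha_i\in U$ with

$$\int\alpha_i^2(4f+v_i)\le\lambda,\qquad (v_i,u)=\int\alpha_iu\,(4f+v_i)\quad(u\in U).$$

Thus $v_i=(4f+v_i)\alpha_i+f\sum_lB_{li}e_l$ for some numbers $B_{li}$. Append the row $(t_1,\dots,t_M)$ to this matrix. If $Bx=Bp$, then $\int g_x=1$ and

$$g_x-f=4f\sum(x_i-p_i)\alpha_i+\sum x_iv_i\alpha_i-\sum p_iv_i\alpha_i.\tag4$$

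Since $d_H^2(f,g_x)\le\int(g_x-f)^2/(f+g_x)$, it suffices to bound the three terms in $L_2(d\nu/(f+g_x))$. The first has norm at most $4\|\sum(x_i-p_i)\alpha_i\|_f$. For the second, Cauchy–Schwarz gives

$$\Big(\sum x_iv_i\alpha_i\Big)^2\le g_x\sum x_iv_i\alpha_i^2,$$

so its squared norm is at most $m\lambda$. The third is treated in the same way, with $f$ in place of $g_x$. $\square$

The last step explains why no bound on density ratios is needed: where a selected component is much larger than $f$, it also appears in the denominator. Lemmas 3.1 and 3.3 together give the following.

**Corollary 3.1.** *Some mixture $g$ with at most $9m$ components satisfies $d_H^2(f,g)\le24m\lambda$. In particular, $r_N(f)\le33\,m(1/N)/N$.*

The last lemma converts Fisher information about mixing weights into a lower bound on the risk.

**Lemma 3.4.** *For each $\beta\in(0,1]$ there are $s_\beta,c_\beta>0$ such that the following holds. Let $g\in\mathcal G$, and let $w_1,\dots,w_s$, with $s\ge s_\beta$, be positive multiples of basis densities. Suppose that $g-\beta\sum w_a$ is a nonnegative combination of basis densities. Let $0<\lambda\le1/N$, and suppose that $J=(\int w_aw_b/g)_{a,b}$ has at least $\beta s$ eigenvalues of size at least $\beta\lambda$. Then*

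$$R_N(\mathcal B(g,s\lambda))\ge c_\beta s\lambda.$$

**Proof:** For large $s$ there is a subspace of $\mathbb R^s$, of dimension $q\ge\beta s/2$, on which $y^TJy\ge\beta\lambda|y|^2$ and $\sum y_a\int w_a=0$. Parameterize it linearly as $y=A\zeta$, $\zeta\in\mathbb R^q$, so that $y^TJy=\beta\lambda|\zeta|^2$. Then $\|A\|\le1$.

Choose $b=b(\beta)\ge1$ such that $\mathrm P(|Z|\le b)^{2/\beta}\ge e^{-1/20}$ for standard normal $Z$. By the Gaussian inequalities (S1) of Appendix B, the set

$$\{\zeta:\|A\zeta\|_\infty\le b,\ |\zeta|\le2\sqrt q\}$$

has standard Gaussian measure at least $e^{-q/20}-e^{-q/2}$. Every ball of radius $\sqrt q/2$ has measure at most $e^{-0.3q}$. For large $q$, the set therefore contains at least $e^{q/5}$ points at mutual distance at least $\sqrt q/2$.

For these points put $g_\zeta=g+\kappa\sum_a(A\zeta)_aw_a$, where $\kappa=\beta/(10b)$. Then $g_\zeta\in\mathcal G$ and $|g_\zeta-g|\le g/10$. It follows that

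$$d_H^2(g_\zeta,g)\le D(g_\zeta\|g)\le\int\frac{(g_\zeta-g)^2}{g}\le\frac{q\lambda}{25},\qquad d_H^2(g_\zeta,g_{\zeta'})\ge\frac{\kappa^2\beta q\lambda}{18}\quad(\zeta\ne\zeta').$$

As $N\lambda\le1$, Fano's inequality (S2) completes the proof. $\square$

## 4 Main Results

We begin with the converse on which the other conclusions rest.

**Theorem 4.1 (The trade-off is tight at every target).** *There is an absolute constant $c>0$ such that, for every $\Phi$, every $N\ge1$, every $f\in\bar{\mathcal G}$ and every $0<\rho\le r_N(f)$,*

$$R_N(\mathcal B(f,\rho))\ge c\rho-\frac1N.$$

*In particular,*

$$c\,r_N(f)\le R_N\big(\mathcal B(f,r_N(f))\big)+\frac1N\le2\,r_N(f).\tag5$$

**Proof:** See Appendix A.

**Corollary 4.1 (Approximation error).** *For every $\Phi$, every $N$ and every density $f$,*

$$r_N(f)\le2\varepsilon(f)+C\frac{n_N}N,\qquad\text{and}\qquad a_n(f)\le2\varepsilon(f)+C\frac{n_N}N\quad\text{for all }n\ge Cn_N.\tag6$$

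*Under Assumption B.1, some estimator with at most $Cn_N$ components has risk at most $C(R_N+1/N)$ throughout $\bar{\mathcal G}$.*

**Proof:** For $g\in\bar{\mathcal G}$, (5) gives $r_N(g)\le n_N/(cN)$. The index $k$ attaining $r_N(g)$ thus satisfies $k\le n_N/c$ and $a_k(g)\le n_N/(cN)$. The triangle inequality gives (6).

For the last claim, take an estimator $\hat f$ with maximal risk at most $n_N/N$. Replace it by a point of $\mathcal G_n$, $n=\lceil n_N/c\rceil$, that is nearest to within $N^{-1/2}$. The new estimator is within $2d_H(f,\hat f)+\sqrt{a_n(f)}+N^{-1/2}$ of $f$. $\square$

We turn to the likelihood estimators. In the next theorem the basis densities may vanish, be unbounded or have different supports. The divergence $D(f\|g)$ may be infinite for every $g\in\mathcal G_n$.

**Theorem 4.2 (Expected error bound).** *Let Assumptions B.1–B.3 hold, and let $N\ge1$.*

*(a) If $n\ge16Nr_N(f)+\log N$, then*

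$$\mathrm E\,d_H^2(f,\hat f_{n,N})\le\frac{17n\Lambda}N.$$

*For $f\in\bar{\mathcal G}$, the condition holds whenever $n\ge Cn_N+\log N$.*

*(b) The penalized estimator satisfies $\mathrm E\,\tilde n\le17Nr_N(f)$ and*

$$\mathrm E\,d_H^2(f,\tilde f_N)\le34\Lambda\,r_N(f)\le C\Lambda\Big(\varepsilon(f)+R_N+\frac1N\Big).\tag7$$

*(c) For every $f\in\bar{\mathcal G}$, with $\mathcal B=\mathcal B(f,r_N(f))$,*

$$\sup_{g\in\mathcal B}\mathrm E_g\,d_H^2(g,\tilde f_N)\le C\Lambda\Big(R_N(\mathcal B)+\frac1N\Big).$$

**Proof:** See Appendix A.

In the bounded setting of [1] we can treat every $n$, and the estimation term eventually stops growing with $n$.

**Theorem 4.3.** *Under Assumptions B.1, B.2 and B.4, for all $n,N\ge1$,*

$$\mathrm E\,d_H^2(f,\hat f_{n,N})\le C_\eta\left[a_n(f)+\frac{\min\{n\Lambda,\ \sqrt\Lambda\,(n_N+\Lambda)\}}N\right].\tag8$$

**Proof:** See Appendix A.

**Remark 4.1** Inequality (6) may be applied at any sample size, not only the actual one. If $R_N=O(N^{-\gamma})$ with $0<\gamma<1$, it gives

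$$a_n(f)\le2\varepsilon(f)+O\big(n^{-\gamma/(1-\gamma)}\big),$$

with no logarithmic loss. The term $1/n$ in (1) is the case $\gamma=1/2$. Also, every $\mathcal G_n$-valued estimator has maximal risk over $\bar{\mathcal G}$ at least $\max\{R_N,\sup_{\bar{\mathcal G}}a_n\}$. So (8) is optimal in this sense for every bounded basis and every $n$, up to a factor $C_\eta\sqrt\Lambda$ and an additive $C_\eta\Lambda^{3/2}/N$.

**Remark 4.2** The gain over (1) can be a power of $N$. On $[0,1]^d$, take product Epanechnikov kernels with centres in the cube and scales in $[\tau,1]$, add a fixed positive constant, and normalize. With period 4, the Fourier coefficients are $O(\prod_j(1+|\xi_j|)^{-2})$. Keeping $k$ frequencies leaves squared error $O(k^{-3})$, up to logarithms. Split the mixing weights so that $p_i=k\mu_i\le1$, and apply Lemma 3.1 with $\alpha_i$ equal to the residuals divided by $k$. This gives $a_n=O(n^{-4})$ on $\bar{\mathcal G}$, up to logarithms. By (7) and (8), the risk is $O(N^{-4/5})$ up to logarithms, in every fixed dimension and for all $n\ge N^{1/5}$.

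**Remark 4.3** The number of components in Corollary 4.1 has the best possible order. For $k$ densities with disjoint supports we have $n_N\le k$, while their uniform mixture has $a_n\ge1/k$ for $n<k$. For Gaussian location mixtures on a bounded interval, $R_N\asymp\log N/(N\log\log N)$ by [8]. Then (6) shows that $O(\log(1/\delta)/\log\log(1/\delta))$ components give accuracy $\delta$, which is the sharp order found in [7].

Nor can the factor $\Lambda$ in Theorem 4.2(c), or in the first inequality of (7), be reduced in general. Let $\Phi$ consist of $M$ unit-covariance Gaussians whose means are orthogonal, with squared length a small multiple of $(\log M)/N$, where $N\le M\le e^N$. Each has $r_N=1/N$. By Fano's inequality, every estimator has risk at least $c\Lambda/N$ at one of them.

**Remark 4.4** The minimax risk can be small when the entropy is infinite. Let $X$ be the disjoint union of $[0,1]$ and $\mathbb N$, and put $\delta=N^{-1/2}$ with $N\ge4$. Let $\phi_j$ have mass $\delta$ at $j$ and density $(1-\delta)(1+W_j/2)$ on $[0,1]$, where the $W_j$ are the Rademacher functions. These infinitely many densities are separated by an absolute constant. However, about $N\delta$ observations are direct draws from the mixing distribution. Using their empirical distribution as the weights gives $R_N=O(\delta+1/(N\delta))=O(N^{-1/2})$.

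## 5 Learning Algorithm

Zeevi and Meir point to the choice of $n$ from the data, with a rate guarantee, as a remaining difficulty. The penalized estimator makes this choice using only $\Lambda$. One fits $\mathcal G_n$ for each $n$ and selects the fit with the largest value of $\ell-3n\Lambda$. It suffices to consider $n\le N+1$, by Carathéodory's theorem applied to the vector $(g(x_i))_{i\le N}$. For $f\in\bar{\mathcal G}$, the expected number of selected components is $O(n_N)$, with no logarithmic factor.

If the maximum is attained only to within $\Delta$, the same proof adds at most $2\Delta/N$ to the risk bounds of Theorem 4.2. The EM algorithm may be used for the fits, but it need not reach a global maximum, and we make no claim about running time.

## 6 Discussion

For convex combinations of densities, splitting the error into approximation and estimation loses little. The optimized sum is a local minimax lower bound for every basis, and penalized likelihood attains it within the cost $\Lambda$ of describing one component. Theorem 4.1 also transfers results between the two problems. Any estimator, even one that is not a mixture, yields an approximation theorem. Any lower bound for finite mixture approximation yields a minimax lower bound.

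The likelihood bounds do not recover the sharpest logarithmic factors known for particular kernels [8, 9], or the log-free asymptotics of a fixed regular model used in (1). We do not claim that the factor $\sqrt\Lambda$ in (8) is best possible. The estimator of Corollary 4.1 loses no logarithm, but it is not explicit.

## A Proof of Main Theorems

Theorem 4.1 follows from Corollary 3.1 and the next lemma.

**Lemma A.1.** *There are absolute constants $m_0,c_1,C_1>0$ such that, in the setting of Lemma 3.2, if $\lambda\le1/N$ and $m=m(\lambda)\ge m_0$, then*

$$R_N(\mathcal B(f,C_1m\lambda))\ge c_1m\lambda.$$

**Proof:** We sample components at random, build from them a mixture near $f$, and show that their weights carry enough information for Lemma 3.4 to apply.

Take $\alpha_i$ and $B$ from Lemma 3.3. The operator $\sum p_i\alpha_i\otimes\alpha_i$ on $L_2(f\,d\nu)$ has trace at most $m\lambda/4$. Let $\Pi$ project onto its leading $\lceil m\rceil$ eigenvectors, or onto its range if that is smaller, and put $z_i=\alpha_i-\Pi\alpha_i$. The remaining eigenvalues are at most $\lambda/4$. Hence $\|z_i\|_f^2\le\lambda/4$ and, by Cauchy–Schwarz,

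$$\sum p_i|\langle z_i,w\rangle_f|\le\tfrac12\sqrt{m\lambda}\qquad(\|w\|_f\le1).\tag9$$

Let the vector $h_i$ list the $i$th column of $B$, the number 1, and the coordinates of $\Pi\alpha_i$. Its dimension is at most $6m$.

*Step 1: sampling.* Draw $I_1,\dots,I_s$ independently from the law $P(i)=p_i/m$, where $s=\lceil Lm\rceil$, and let $P_s$ be their empirical law. We show that each of three events has probability at least $4/5$.

(i) For every half-space $H$, $|P_s(h_I\in H)-P(h_I\in H)|\le1/8$. This follows from (S3) and Markov's inequality when $L\ge1$ is a sufficiently large absolute constant, which we now fix.

(ii) For every $y\in[0,1]^s$, $\|\frac ms\sum_ay_az_{I_a}\|_f\le8\sqrt{m\lambda}$. The supremum over $y$ equals $\sup_{\|w\|_f\le1}\frac ms\sum_a(\langle z_{I_a},w\rangle_f)_+$. By (9) and (S4), with independent random signs $\epsilon_a$, its expectation is at most

$$\tfrac12\sqrt{m\lambda}+\frac{2m}s\,\mathrm E\Big\|\sum_a\epsilon_az_{I_a}\Big\|_f\le\tfrac32\sqrt{m\lambda}.$$

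Markov's inequality applies again.

(iii) At most $s/8$ indices are bad. Here $a$ is called bad if $t_{I_a}=1$, or if $t_{I_a}<1$ and

$$\Theta_a:=\lambda\int u_{I_a}^2\Big(f+\sum_{b=1}^sv_{I_b}\Big)+\sum_{b=1}^s(v_{I_b},u_{I_a})^2>K:=80(3+2L).$$

Condition on $I_a=i$ with $t_i<1$. By Lemma 3.2(b), the term containing $f$ and the terms with $b=a$ total at most 3. Each $b\ne a$ contributes at most $2/m$ in expectation. So the conditional mean of $\Theta_a$ is at most $3+2L$. For $m\ge80$, an index is therefore bad with probability at most $1/m+1/80\le1/40$, which suffices.

Fix a sample for which all three events hold.

*Step 2: a mixture near $f$.* Maximize $s^{-1}\sum y_a$ over $y\in[0,1]^s$ and $y'\in[0,1]^M$, subject to

$$\frac1s\sum_ay_ah_{I_a}=\sum_i\frac{p_i}my_i'h_i.$$

By linear programming duality, the maximum equals

$$\min_\xi\big\{P_s(1-\xi\cdot h_I)_++P(\xi\cdot h_I)_+\big\}.$$

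Let $\psi=\int_0^1\mathbf 1\{\xi\cdot h_I>\tau\}\,d\tau$. The expression in braces is at least $1-(P_s-P)\psi$, which is at least $7/8$ by (i). At a maximizer, therefore, at most $s/4$ of the $y_a$ are below $1/2$. Let $\mathcal A$ be the set of indices that are not bad and have $y_a\ge1/2$. Then $|\mathcal A|\ge s/2$.

Put

$$x_i=p_i(1-y_i')+\frac ms\sum_{a:I_a=i}y_a.$$

Then $x\ge0$ and $\sum(x_i-p_i)h_i=0$. Thus $Bx=Bp$, $\sum x_i=m$, and

$$\sum(x_i-p_i)\alpha_i=\frac ms\sum_ay_az_{I_a}-\sum_ip_iy_i'z_i.$$

By (ii), (9) and (3), the mixture $g=g_x$ satisfies $d_H(f,g)\le36\sqrt{m\lambda}$. Moreover $g\le f+\sum_bv_{I_b}$, and $g-\frac m{2s}\sum_{a\in\mathcal A}v_{I_a}$ is a nonnegative combination of basis densities.

*Step 3: information.* Let $U,V:\mathbb R^{\mathcal A}\to L_2(g\,d\nu)$ have columns $u_{I_a}$ and $v_{I_a}/g$, respectively. Then $J=V^*V$ is the matrix of Lemma 3.4. The matrix $U^*V$ has entries $(v_{I_b},u_{I_a})$ and unit diagonal. Since $\Theta_a\le K$ on $\mathcal A$, the Hilbert–Schmidt norms satisfy

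$$\|U^*V\|_{HS}^2\le K|\mathcal A|,\qquad\|U\|_{HS}^2\le K|\mathcal A|/\lambda.$$

Let $\Pi_0$ project onto the eigenvectors of $J$ with eigenvalue at least $\lambda/(4K)$, and let $q$ be its rank. Then $\|V(I-\Pi_0)\|_{HS}^2\le|\mathcal A|\lambda/(4K)$, so

$$|\mathcal A|=\operatorname{Tr}(U^*V\Pi_0)+\operatorname{Tr}(U^*V(I-\Pi_0))\le\sqrt{qK|\mathcal A|}+\tfrac12|\mathcal A|.$$

Hence $q\ge|\mathcal A|/(4K)$. For $m_0$ large, Lemma 3.4 applies with $\beta=1/(4K)\le m/(2s)$. It gives risk at least $c_\beta m\lambda/2$ on $\mathcal B(g,|\mathcal A|\lambda)$. This ball lies in $\mathcal B(f,C_1m\lambda)$ with $C_1=(36+\sqrt{L+1})^2$. $\square$

**Proof of Theorem 4.1:** By taking $c\le1/(66m_0)$, we may assume $N\rho\ge66m_0$. Choose $f_0\in\mathcal G$ with $d_H(f,f_0)\le\sqrt\rho/4$. Then $r_N(f_0)\ge\rho/2$. Apply Lemma 3.2 to $f_0$. Corollary 3.1 gives $m(1/N)\ge N\rho/66\ge m_0$.

Let $\lambda$ be the largest of the numbers $2^{-j}/N$, $j\ge0$, for which $C_1m(\lambda)\lambda\le\rho/4$. It exists because $m(\lambda)$ is bounded, and $m(\lambda)\ge m_0$ by monotonicity. If $\lambda=1/N$, then $m(\lambda)\lambda\ge\rho/66$. Otherwise

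$$m(\lambda)\lambda\ge m(2\lambda)\lambda>\rho/(8C_1).$$

In both cases Lemma A.1 gives risk at least $c\rho$ on $\mathcal B(f_0,\rho/4)$, which lies in $\mathcal B(f,\rho)$.

The upper bound in (5) follows by using the constant estimator $f$ and noting that $r_N(f)\ge1/N$. $\square$

**Proof of Theorem 4.2:** We start with a likelihood inequality in the manner of [10, 19]. Given $g\in\mathcal G_n$, replace each component by its upper bracket and round each weight up to a multiple of $1/(nN)$. The result $\bar g\ge g$ has $\int\bar g\le1+3/N$, so $d_H^2(g,\bar g)\le3/N$. The number of possible $\bar g$ is at most

$$Q_N^n\binom{nN+2n}n\le(3eNQ_N)^n\le2^{-n}e^{n\Lambda}.$$

Each satisfies $\int\sqrt{f\bar g}\le\exp\{3/(2N)-d_H^2(f,\bar g)/2\}$. By Markov's inequality and a union bound,

$$W=\sup_{n,\bar g}\big(\ell(\bar g)-\ell(f)+Nd_H^2(f,\bar g)-3-2n\Lambda\big)_+$$

has $\mathrm P(W>t)\le e^{-t/2}$. Thus $\mathrm EW\le2$, and simultaneously for all $n$ and all $g\in\mathcal G_n$,

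$$\tfrac N2d_H^2(f,g)\le\ell(f)-\ell(g)+2n\Lambda+6+W.\tag{10}$$

Next we turn a Hellinger approximant into a mixture of high likelihood. Fix $g\in\mathcal G_k$ and put $Y_i=\min\{\log(f/g)(x_i),4\Lambda\}$. Suppose $b$ observations have $\log(f/g)(x_i)>4\Lambda$. For each of them, Assumption B.3 provides $\phi^{(i)}\in\Phi$ with $\phi^{(i)}(x_i)\ge f(x_i)/2$. Define

$$g'=\frac{g+N^{-1}\sum\phi^{(i)}}{1+b/N}\in\mathcal G_{k+b}.$$

Each of these observations costs at most $\log(2N)$ in log-likelihood, and the normalization costs at most $b$ in total. Since $1+\log(2N)\le\Lambda$,

$$\ell(f)-\ell(g')+3b\Lambda\le\sum_iY_i.\tag{11}$$

With $y=\sqrt{g/f}\,(x_i)$ we have $Y_i\le2(1-y)+16\Lambda(1-y)^2$. For $y<1/2$ this follows from $Y_i\le4\Lambda$, and for $y\ge1/2$ from $-\log y\le1/y-1$. Taking expectations,

$$\mathrm EY_i\le17\Lambda\,d_H^2(f,g).\tag{12}$$

*(b)* Compare the penalized estimator with $g'$. By (10)–(12),

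$$\mathrm E\big[\tfrac N2d_H^2(f,\tilde f_N)+\tilde n\Lambda\big]\le17\Lambda Nd_H^2(f,g)+3k\Lambda+9\le17\Lambda\big(Nd_H^2(f,g)+k\big).$$

Take the infimum over $k$ and $g$, and then use (6).

*(c)* For $g\in\mathcal B$ we have $r_N(g)\le4r_N(f)$. Combine (b) with (5).

*(a)* Write $r=r_N(f)$, and choose $k$ and $g$ with $d_H^2(f,g)+k/N\le2r$. The variable $b$ is binomial with success probability at most $4d_H^2(f,g)\le8r$. Hence $\mathrm Ee^b\le e^{14Nr}$, and $k+b\le n$ except with probability $1/N$. When $k+b\le n$, (10) and (11) give

$$\tfrac N2d_H^2(f,\hat f_{n,N})\le\Big(\sum Y_i\Big)_++2n\Lambda+7+W.$$

Since $\mathrm Ee^{-Y_i}\le1+1/N$ and $t_+\le e^{t-1}$, the negative part of $\sum Y_i$ has mean at most 1. So $\mathrm E(\sum Y_i)_+\le34\Lambda Nr+1$. Using $d_H^2\le2$ on the exceptional event, the risk is at most $(68\Lambda Nr+4n\Lambda+22)/N\le17n\Lambda/N$. The last assertion of (a) follows from (6). $\square$

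**Proof of Theorem 4.3:** In this proof constants may depend on $\eta$, and $\|\cdot\|$ is the norm of $L_2(\nu)$. Fix $g_0\in\mathcal G_n$ and put $D_0=D(f\|g_0)$. Then $D_0\le\int(f-g_0)^2/g_0\le4\eta^{-2}d_H^2(f,g_0)$. Taking expectations in (10) gives the bound with $n\Lambda$.

For the other bound we use a maximal-volume argument, as in [14], followed by the usual localization for concave criteria.

*Step 1: the basis is nearly low-dimensional.* Let $\Phi_0\subset\Phi$ contain one representative of each bracket. For an integer $k$ put $\gamma=k^2/N$. Choose $\phi_1,\dots,\phi_k\in\Phi_0$, with repetitions allowed, to maximize $\det(I+\Gamma/\gamma)$, where $\Gamma$ is their Gram matrix. By the Schur complement formula, appending $\phi$ to a list multiplies this determinant by $1+q(\phi)$, where

$$q(\phi)=\min_\theta\Big\{\gamma^{-1}\Big\|\phi-\sum\theta_j\phi_j\Big\|^2+|\theta|^2\Big\}.\tag{13}$$

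Shortening the list can only increase $q$.

Suppose $q(\phi)>1$ for some $\phi\in\Phi_0$. By maximality, each $\phi_j$ then has $q>1$ relative to the other $k-1$. So every diagonal entry of $(I+\Gamma/\gamma)^{-1}$ is below $1/2$. Taking the trace shows that at least $k/3$ eigenvalues of $\Gamma$ are at least $\gamma/3$. Apply Lemma 3.4 with $w_j=\phi_j/k$, $g=\sum w_j$, $\beta=\eta/3$ and $\lambda=1/N$. It gives $NR_N\ge c_\beta k$ if $k\ge s_\beta$. We can therefore fix $k\le Cn_N$ for which $q\le1$ on all of $\Phi_0$.

Let $H\phi=\sum\theta_j\phi_j$ be the minimizer in (13). With $S=\sum\phi_j\otimes\phi_j$, we have $H=S(\gamma+S)^{-1}$, a linear contraction of rank at most $k$. For $\phi\in\Phi_0$,

$$\|\phi-H\phi\|\le k/\sqrt N,\qquad\|\phi-H\phi\|_\infty\le C\sqrt k.\tag{14}$$

*Step 2: the empirical process.* Let $P_N$ be the empirical measure of the data and $P$ the law with density $f$. Put

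$$Z(\delta)=\sup\{(P_N-P)\log(g/g_0):g\in\mathcal G,\ \|g-g_0\|\le\delta\}.$$

By (S4), $\mathrm EZ(\delta)$ is at most a constant times the Rademacher average of the differences $g-g_0$.

Let $g^\circ$ be obtained from $g$ by replacing components by their representatives, and clip the brackets to $[0,1/\eta]$. Then $\|g-g^\circ\|\le C/\sqrt N$. Also $\mathrm E\sup_gP_N|g-g^\circ|\le C\Lambda/N$, by (S5) applied to the bracket widths.

Now split $g^\circ-g_0^\circ$ by means of $H$ and $I-H$. The first part lies in a fixed space of dimension at most $k$ and has norm at most $\delta+C/\sqrt N$. Its Rademacher average is at most $C(\delta+N^{-1/2})\sqrt{k/N}$. The second part is a difference of convex combinations of the functions in (14). By (S5), its Rademacher average is at most $C(k\sqrt\Lambda+\sqrt k\,\Lambda)/N$.

Put $\omega=\sqrt\Lambda(k+\Lambda)/N$. By these estimates and (S6), with probability at least $1-e^{-t}$,

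$$Z(\delta)\le C\big(\delta\sqrt{(k+t)/N}+\omega+t/N\big).\tag{15}$$

*Step 3: localization.* Suppose $\|\hat f_{n,N}-g_0\|>\delta$. Let $g$ be the point of the segment between them with $\|g-g_0\|=\delta$. By concavity, $\ell(g)\ge\ell(g_0)-1$, so $D(f\|g)\le D_0+1/N+Z(\delta)$. Consequently

$$\delta^2\le Cd_H^2(g,g_0)\le C\big(D_0+1/N+Z(\delta)\big).$$

This contradicts (15) when $\delta^2=C'(D_0+\omega+t/N)$ with $C'$ large. Integrating over $t$ gives $\mathrm E\|\hat f_{n,N}-g_0\|^2\le C(D_0+\omega)$. Since $d_H^2\le\|\cdot\|^2/(4\eta)$ on $\mathcal G$, the triangle inequality and the infimum over $g_0$ give (8). $\square$

## B Technical Assumptions

Theorem 4.1 and the bounds (6) require none of the following assumptions.

**Assumption B.1** The observations are independent with density $f$. The space $L_1(\nu)$ is separable, and the estimators and suprema considered are measurable.

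**Assumption B.2** There are $Q_N<\infty$ pairs $\psi_j^-\le\psi_j^+$ with $\int(\psi_j^+-\psi_j^-)\le1/N$, such that every $\phi\in\Phi$ lies pointwise between the members of some pair. Empty brackets are discarded.

**Assumption B.3** For almost every $x$, $f(x)\le\sup_{\phi\in\Phi}\phi(x)$. This is automatic for $f\in\bar{\mathcal G}$, since such an $f$ is an almost everywhere limit of finite mixtures.

**Assumption B.4** The measure $\nu$ is a probability measure. For some $\eta>0$, $f\le1/\eta$ and $\eta\le\phi\le1/\eta$ for all $\phi\in\Phi$.

We have used the following standard inequalities [20–22]. In (S5) and (S6), the functions $h$ satisfy $|h|\le b$ and $Ph^2\le\sigma^2$.

- **(S1)** A centred Gaussian vector satisfies $\mathrm P(\max|Z_a|\le b)\ge\prod\mathrm P(|Z_a|\le b)$ (Šidák). Among balls of a given radius, the centred one has the largest standard Gaussian measure (Anderson). The tail of $\chi_q^2$ beyond $xq$, on either side of the mean, has probability at most $(xe^{1-x})^{q/2}$.
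- **(S2)** If a finite set $\mathcal S$ has pairwise $d_H^2\ge\delta$, and $D(g'\|g)\le\kappa$ for some $g$ and all $g'\in\mathcal S$, then $R_N(\mathcal S)\ge\frac\delta4\big(1-\frac{N\kappa+\log2}{\log|\mathcal S|}\big)$ (Fano).
- **(S3)** Over half-spaces of $\mathbb R^k$, $\mathrm E\sup_H|P_s(H)-P(H)|\le C\sqrt{(k+1)/s}$.
- **(S4)** $\mathrm E\sup_h(P_s-P)h\le2\,\mathrm E\sup_hs^{-1}\sum\epsilon_ah(x_a)$. Applying an $L$-Lipschitz map to each $h(x_a)$ multiplies this Rademacher average by at most $L$.
- **(S5)** For $Q$ functions, $\mathrm E\max_h|(P_N-P)h|\le C\big(\sigma\sqrt{\log(2Q)/N}+b\log(2Q)/N\big)$. The same holds for their Rademacher averages (Bernstein).
- **(S6)** If the class contains 0, then $Z=\sup_h(P_N-P)h$ satisfies $Z\le2\mathrm EZ+C(\sigma\sqrt{t/N}+bt/N)$ with probability at least $1-e^{-t}$ (Talagrand, Bousquet).
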